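# A Dichotomy for Product Offer Problems, with a Sharp Threshold for the Mixed Logit Model with Loyal Customers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the multinomial logit model, any demand vector obtained by scaling down preference weights can also be obtained by switching among ordinary offer sets. Topaloglu (2013) uses this time sharing property to simplify a joint stocking and product offer problem. We show that the property marks the boundary of tractability for smooth, regular families of choice models in which products interact through a fixed number of additive totals. If such a family has the property, then an optimal offer set lies among polynomially many threshold sets. If the property fails on even one instance, then finding an optimal offer set is NP-hard, and the attainable demand vectors have no linear formulation of polynomial size.

We then locate the boundary for the mixed logit model with loyal customers and any finite number of segments. Suppose that the ratio of the weights of any two products varies by at most a factor $K$ across segments, and that the loyal share of each product, measured against its mean weight, is at least $\phi$. If $\phi\ge\big((\sqrt K-1)/(\sqrt K+1)\big)^2$, then an optimal offer set can be found in polynomial time and nested sets suffice for the joint stocking problem. For every smaller $\phi$, finding an optimal offer set is strongly NP-hard. For normally distributed utilities, we find the exact threshold at which nested sets are guaranteed to suffice.

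**Keywords:** Assortment; customer choice; mixed logit; complexity dichotomy; stocking.

---

A retailer that sells substitutable products must decide which of them to offer, and the difficulty of this decision depends erratically on the choice model. The problem is easy under the multinomial logit model, but NP-hard under a mixture of two such models. It is easy again if one of the two segments is replaced by customers who never substitute. It is easy under the standard nested logit model, but NP-hard if customers can walk away after selecting a nest. Each of these facts has its own proof, and none of the proofs tells us what to expect from the next model.

Our starting point is Topaloglu (2013), who chooses stocking quantities jointly with a schedule of offer sets under the multinomial logit model. His main structural result can be read as follows. Suppose that we could offer a fraction of a product, in the sense of scaling down its preference weight. This ability would create no new demand vectors, because any such vector can be reproduced by switching among ordinary offer sets over the selling horizon. We call this the *time sharing property*. Topaloglu (2013) uses it to obtain a small formulation, shows that the sets can be taken to be nested, and closes by asking about richer choice models.

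Our first main result is that time sharing decides tractability. We work with *divisible* families of choice models, in which the offered products affect demand through a fixed number of additive totals, subject to smoothness and regularity assumptions. Mixed, nested and cross-nested logit models with a fixed number of segments or nests are divisible. If a divisible family has the time sharing property, then it is enough to check polynomially many sets that generalize margin ordered sets. Otherwise, the offer problem is NP-hard. Thus, a single example in which a fraction of a product is strictly useful amounts to a hardness proof.

Our second main result concerns the mixed logit model, with the number of segments now part of the input. We allow each product to have loyal customers, who buy that product or nothing. Differences in taste across segments make the problem harder, loyal customers make it easier, and we determine exactly where the two effects balance. If relative tastes vary by a factor of at most 2, 4 or 9 across segments, then the critical loyal share is about 2.9%, 11.1% or 25%, respectively. At or above the critical share, the offer problem can be solved exactly in polynomial time. Below it, the problem has no fully polynomial approximation scheme unless P = NP.

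In summary, our contributions are the following. 1) We prove a complexity dichotomy for all divisible families. On the hard side, we also rule out compact linear formulations without any complexity assumption. 2) We give a differential condition that yields nested offer sets and a convex description of the attainable demands, regardless of the number of totals. 3) We find the sharp tractability threshold for finite mixtures of logit models with loyal customers. 4) For normally distributed utilities, we find the sharp threshold for nested sets and prove NP-hardness below it. Our algorithms solve the offer problem and the deterministic version of the stocking problem. For Poisson demand, we obtain an exact reformulation and an additive performance bound, but not an exact algorithm.

Section 1 discusses earlier work and Section 2 sets up the model. Section 3 proves the dichotomy. Section 4 develops the differential condition, which Sections 5 and 6 apply to finite and normal mixtures. Section 7 discusses limitations.

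## 1 Literature Review

Joint stocking and offer decisions under the multinomial logit model go back to van Ryzin and Mahajan (1999). Topaloglu (2013) accommodates arbitrary margins by letting the offer set vary over time, building on the sales based formulation of Gallego, Ratliff and Shebalov (2015). Recent algorithms for stocking under stockout based substitution also rest on static offer problems or their linear relaxations; see Sun, Udwani and Shen (2024) and Feldman, Huang and Zhang (2026).

The complexity of the offer problem has been settled one model at a time. Exact algorithms are known for the multinomial logit model (Talluri and van Ryzin 2004), the nested logit model (Davis, Gallego and Topaloglu 2014) and the Markov chain model (Blanchet, Gallego and Goyal 2016; Feldman and Topaloglu 2017). Davis et al. (2014) also prove hardness for variants of the nested logit model. Rusmevichientong, Shmoys, Tong and Topaloglu (2014) prove hardness for two logit segments and identify special mixtures for which revenue ordered sets are optimal. Désir, Goyal and Zhang (2022) show that general mixtures are hard to approximate. The closest positive result to ours is that of Cao, Rusmevichientong and Topaloglu (2023), who solve the problem with one logit segment and loyal customers by linear programming. Their model falls under the case $K=1$ of our threshold. We are not aware of a published dichotomy for offer problems or of a matching threshold for the mixed logit model.

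Several of our tools are borrowed. Davis et al. (2014) use fractional offers as a proof device, and Berbeglia, Flores and Gallego (2021) study the revenue gained by making products less attractive. The hardness proofs of Davis et al. (2014) and Rusmevichientong et al. (2014) encode a partition problem through an interior maximum. We show that a suitable maximum can be extracted from any failure of time sharing. Enumerating sets through a hyperplane arrangement is standard; see Onn and Rothblum (2004). The procedure in Section 4 is a version of the adaptive greedy algorithm for extended polymatroids (Bertsimas and Niño-Mora 1996), and we combine it with the ellipsoid method as Grötschel, Lovász and Schrijver (1988) do for submodular functions.

## 2 Problem Formulation

The products are indexed by $N=\{1,\dots,n\}$. Product $i$ has unit revenue $p_i$, unit cost $c_i\in[0,p_i]$ and margin $r_i=p_i-c_i$. The selling horizon has length one. While we offer $S\subseteq N$, demand for product $i$ arrives as a Poisson process with rate $\lambda P_i(S)$, where $P_i(S)>0$ exactly when $i\in S$. We do not insist that the components of $P(S)$ add up to at most one, since a common factor can be absorbed into $\lambda$. If we offer each set $S$ for $y(S)$ time units, then the attainable demand vectors form the polytope

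$$Q=\Big\{\sum_{S\subseteq N}y(S)\,P(S)\;:\;y\ge0,\ \sum_{S\subseteq N}y(S)=1\Big\}.$$

Under static substitution, the joint stocking and product offer problem is

$$\max\Big\{\sum_{i\in N}p_i\,\mathbb E\{\min\{\mathsf{Pois}(\lambda w_i),x_i\}\}-c\cdot x\;:\;w\in Q,\ x\ge0,\ Bx\le b\Big\}.\tag{1}$$

This is the problem of Topaloglu (2013) with a general choice model and optional shelf or budget limits, where $B,b\ge0$. Its deterministic version is

$$\max\{r\cdot x\;:\;w\in Q,\ 0\le x\le\lambda w,\ Bx\le b\}.\tag{2}$$

By Jensen's inequality, the value of (2) is at least that of (1). Since $\mathbb E\{(\mu-\mathsf{Pois}(\mu))^+\}\le\sqrt\mu/2$, an optimal solution to (2) loses at most $\frac12\sum_ip_i\sqrt{\lambda w_i}$ in (1), as in Proposition 4 of Topaloglu (2013). Without stocking limits, (2) reduces to the *offer problem*

$$\max_{S\subseteq N}\ r\cdot P(S).\tag{3}$$

We say that *nested sets suffice* if every point of $Q$ is generated by sets that form a chain under inclusion. In that case, any schedule in (1) can be replaced by one with at most $n+1$ nested sets. A *linear formulation of size $m$* is a polyhedron with $m$ inequalities, and any number of equalities, of which $Q$ is a linear image.

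We now define the families covered by the dichotomy. Fix an integer $d$, a function $g:\mathbb R^d_+\to(0,\infty)^d$, and a set of nonzero rational vectors in $\mathbb R^d_+$, called *profiles*, that is closed under multiplication by positive rationals. An instance assigns a profile $a_i$ and a rational margin $r_i$ to each product. For $z\in[0,1]^n$, let

$$P_i(z)=z_i\,a_i\cdot g\Big(\sum_{j\in N}z_j\,a_j\Big),$$

and let $P(S)=P(\mathbf 1_S)$. Here $z_i$ is the offered fraction of product $i$. The total demand is $\Gamma(A)=A\cdot g(A)$, where $A=\sum_jz_ja_j$. We call the family *divisible* if it satisfies the following assumptions.

- **(A1)** The function $g$ is twice continuously differentiable on the relative interior of each face of $\mathbb R^d_+$, and $P(z)$ is continuous on $[0,1]^n$ in every instance.
- **(A2)** In every instance, $P_i(z)$ is nonincreasing in $z_j$ for $j\ne i$.
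- **(A3)** The function $\Gamma$ has a positive partial derivative in each positive coordinate of $A$.

The last two assumptions are the usual regularity conditions, the second one in strict form.

The multinomial logit model has $d=1$ and $g(A)=1/(1+A)$. A mixture with segment sizes $q_1,\dots,q_d$ has $g_s(A)=q_s/(1+A_s)$, and loyal customers add a coordinate on which $g$ is constant. Nested and cross-nested logit models with dissimilarity parameters $\gamma_s\in(0,1]$ and within-nest no purchase weights $v_{0s}\ge0$ have

$$g_s(A)=\frac{(v_{0s}+A_s)^{\gamma_s-1}}{1+\sum_t(v_{0t}+A_t)^{\gamma_t}}.$$

When $v_{0s}+A_s=0$, this coordinate is multiplied by zero and we set it to one.

A family has the **time sharing property** if $P(z)\in Q$ for every instance and every $z\in[0,1]^n$. By the separating hyperplane theorem, this is equivalent to

$$\max_{z\in[0,1]^n}r\cdot P(z)=\max_{S\subseteq N}r\cdot P(S)\qquad\text{for all }r\in\mathbb R^n.\tag{4}$$

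For the multinomial logit model, the vectors $P(z)$ are exactly the vectors $w$ with $0\le w_i\le a_i(1-\sum_jw_j)$. Theorem 1 of Topaloglu (2013) shows that all of them lie in $Q$.

## 3 Dichotomy for Divisible Families

A *threshold set* is a set of the form

$$\{i\in N:\ \operatorname{supp}(a_i)\subseteq D,\ \ r_i\,(\alpha\cdot a_i)+\beta\cdot a_i\ge0\}$$

for some $D\subseteq\{1,\dots,d\}$ and $\alpha,\beta\in\mathbb R^d$. When $d=1$ and $\alpha>0$, these are the margin ordered sets.

**Theorem 1** *Fix a divisible family.*

*(a) If the family has the time sharing property, then every instance of (3) has an optimal threshold set. There are $O(n^{2d})$ threshold sets, and they can be listed in polynomial time.*

*(b) Otherwise, finding an optimal solution to (3) is NP-hard under Turing reductions. Moreover, the family contains an instance in which nested sets do not suffice, and instances with arbitrarily large $n$ in which every linear formulation of $Q$ has size $2^{\Omega(\sqrt n)}$.*

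If $g$ takes rational values computable in polynomial time, as it does for finite logit mixtures with rational segment sizes, then part (a) is a polynomial time algorithm for (3).

Part (b) rests on a lemma that turns an arbitrary failure of time sharing into a well behaved one. Given a distinguished product, labeled $0$, let $h_S(t)$ be the profit $r\cdot P(z)$ from offering a set $S$ of the other products together with a fraction $t$ of product $0$. The proof is in Appendix A.1.

**Lemma 2** *If a divisible family lacks the time sharing property, then it has an instance with positive rational margins, a product $0$, a set $S^*$ of other products and an interval $J=[t_-,t_+]\subset(0,1)$ such that $h_{S^*}''<0$ on $J$ and*

$$\max_{t\in J}h_{S^*}(t)\;>\;\bar h:=\max\{h_S(t):\ S\ne S^*\text{ or }t\notin(t_-,t_+)\}.$$

**Proof of Theorem 1.** For part (a), choose an optimal set $S$ with the largest total demand. This set is also optimal for the margins $r+\epsilon\mathbf 1$ when $\epsilon>0$ is small. By (4), $\mathbf 1_S$ maximizes both $r\cdot P(z)$ and $(r+\epsilon\mathbf 1)\cdot P(z)$ over the cube.

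Let $A=\sum_{j\in S}a_j$, let $D$ be its support, and let $N_D\supseteq S$ consist of the products whose profiles are supported in $D$. We have $r\cdot P(z)=(\sum_jr_jz_ja_j)\cdot g(\sum_jz_ja_j)$. For $i\in N_D$, the derivative of this expression in $z_i$ at $\mathbf 1_S$ exists by (A1) and equals

$$\ell_i=r_i\,(\alpha\cdot a_i)+\beta\cdot a_i.$$

Here $\alpha=g(A)$, and $\beta$ is the gradient at $A$, in the coordinates of $D$, of $(\sum_{j\in S}r_ja_j)\cdot g(\cdot)$. Optimality for $r$ gives $\ell_i\ge0$ for $i\in S$. Optimality for $r+\epsilon\mathbf 1$ gives $\ell_i+\epsilon\,a_i\cdot\nabla\Gamma(A)\le0$ for $i\in N_D\setminus S$, so $\ell_i<0$ by (A3). Hence $S$ is a threshold set.

A threshold set is determined by $D$ and the signs of $n$ rational linear forms in the $2d$ variables $(\alpha,\beta)$. There are $O(n^{2d})$ such sign patterns. We can list them by adding one form at a time and testing each extended pattern by linear programming.

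For part (b), fix the instance in Lemma 2 and write $h=h_{S^*}$. We reduce from the subset sum problem, which asks whether some of the positive integers $u_1,\dots,u_k$ add up to $u_0$. We may assume that all of these integers are even and that $u_0\le\bar u:=u_1+\dots+u_k$. Choose a power of two $M$ so that $\bar u/M<\min\{t_-,1-t_+\}$ and $h(j/M)>\bar h$ for some integer $j$. Since the instance in Lemma 2 is fixed, $M=O(\bar u)$ suffices.

A *piece of size $u$* is a product with profile $(u/M)\,a_0$ and margin $r_0$. If we replace product $0$ by pieces, then offering $S$ together with pieces of total size $j\le M$ earns $h_S(j/M)$.

We solve two offer problems. In the first, the pieces have sizes $1,2,4,\dots,M/2$, so every total below $M$ is available. An optimal solution reveals an integer $j^*$ that maximizes $h(j/M)$ subject to $j/M\in J$.

In the second, the pieces have sizes $u_1,\dots,u_k$ and $j^*-u_0$. By the choice of $M$, these sizes are positive and add up to at most $M$. Suppose that the subset sum problem has a solution. Then the optimal profit is $h(j^*/M)>\bar h$, so every optimal solution uses $S^*$ and a total size $j$ with $j/M\in J$. Since $j>\bar u$, it includes the last piece, so $j-j^*$ is even. If $j\ne j^*$, then strict concavity makes the integer $(j+j^*)/2$ better than $j^*$, a contradiction. Thus the optimal sets correspond exactly to the solutions of the subset sum problem. Inspecting one optimal set therefore decides that problem.

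When the subset sum problem is solvable, all optimal sets in the second instance have the same total profile. On these sets, the demand for each piece is a fixed positive multiple of the indicator that it is offered. Hence the optimal face of $Q$ maps linearly onto the convex hull of the binary solutions to the subset sum problem. Avis and Tiwary (2015) show that, for arbitrarily large $k$, there are subset sum instances for which every linear formulation of this convex hull has size $2^{\Omega(\sqrt k)}$. Passing to a face or a linear image cannot increase the required size, and $n=k+O(1)$, so the same bound holds for $Q$.

Finally, take $k=2$ and $u_0=u_1=u_2=2$. There are exactly two optimal sets, and neither contains the other. The midpoint of their demand vectors can be generated only by using both, so nested sets do not suffice. □

As an illustration, we classify all families with a single total.

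**Corollary 3** *Consider a divisible family with $d=1$, so that $P_i(S)=a_i/F(\sum_{j\in S}a_j)$ for $i\in S$, where $F=1/g$. If $F$ is concave on $(0,\infty)$, then a margin ordered set is optimal. Otherwise, (3) is NP-hard.*

**Proof.** Let $F$ be concave, extended continuously to zero, and let $R\ge0$ be the value of (3). The function $\sum_ir_ia_iz_i-R\,F(\sum_ia_iz_i)$ is convex and is nonpositive at the vertices of the cube. This gives (4), and the proof of Theorem 1(a) applies with $\alpha>0$.

Otherwise, $F$ is strictly convex on some interval $[V,V+\delta]$ with rational $0<\delta<V$. Give product 1 profile $V$ and margin $1$. Give product 2 profile $\delta$ and margin $V(F(V+\delta)-F(V))/(\delta F(V))$, which is less than one by (A3). The sets $\{1\}$ and $\{1,2\}$ both earn $V/F(V)$, the set $\{2\}$ earns less, and $z=(1,\frac12)$ earns more. Thus (4) fails. □

## 4 Equivalent Formulation

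The list in Theorem 1(a) grows exponentially with $d$, so it does not help when there are many segments. In this section, we give a condition under which the dimension plays no role.

We first describe how to generate a vector $w\ge0$ with nested sets. View $w$ as a fluid inventory. Offer all products until one is exhausted, remove that product, and repeat. This *depletion procedure* produces a complete chain $C=(S_1\subset\dots\subset S_n)$, with $|S_k|=k$, and durations $y_k\ge0$ such that $w=\sum_ky_kP(S_k)$. Let $T(w)=\sum_ky_k$.

The sets with positive duration, and their durations, are unique. Indeed, in any representation of $w$ by a chain of nonempty sets with positive durations, the largest set $S$ is the support of $w$, its duration is $\min_{i\in S}w_i/P_i(S)$, and induction applies to the remainder.

For a complete chain $C$, let $\rho^C$ solve the triangular system $\rho^C\cdot P(S_k)=1$ for $k=1,\dots,n$. Then $T(w)=\rho^C\cdot w$ on the cone generated by $P(S_1),\dots,P(S_n)$. These closed, full dimensional cones cover $\mathbb R^n_+$, so $T$ is continuous.

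**Theorem 4** *Let $P_i(S)=f_i(\mathbf 1_S)$ for $i\in S$, where the functions $f_i$ are positive and twice continuously differentiable on $[0,1]^n$. Suppose that, throughout the cube and for all $i,j,k$, not necessarily distinct, we have $\partial_jf_i<0$ and*

$$\partial_i\partial_jf_k\ \ge\ \frac{\partial_jf_i\;\partial_if_k}{f_i}+\frac{\partial_if_j\;\partial_jf_k}{f_j}.\tag{5}$$

*Then $T$ is convex, $Q=\{w\ge0:T(w)\le1\}$, and nested sets suffice. If the data and the vectors $P(S)$ are rational and $P(S)$ is computable in polynomial time, then (2) and (3) are solvable in polynomial time.*

The proof splits the products into small copies and uses a discrete counterpart of (5), which we establish in Appendix A.2. We write $S+i$ for $S\cup\{i\}$.

**Lemma 5** *Suppose that adding a product never increases the demand for another. For distinct $i,j\notin S$, let $\omega_i=P_i(S+i+j)/P_i(S+i)$ and $\omega_j=P_j(S+i+j)/P_j(S+j)$. Suppose that we always have $\omega_i+\omega_j\ge1$ and, for every $k\in S$,*

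$$\begin{aligned}&(1-\omega_i)\,[P_k(S)-P_k(S+i)]+(1-\omega_j)\,[P_k(S)-P_k(S+j)]\\&\qquad\le P_k(S)-P_k(S+i)-P_k(S+j)+P_k(S+i+j).\end{aligned}\tag{6}$$

*Then $T$ is convex.*

**Proof of Theorem 4.** First add a constant $\epsilon>0$ to every $f_i$. Since the first derivatives are strictly negative and the cube is compact, (5) now holds with a uniform positive slack.

Split each product into $m$ copies. When a fraction $z_l$ of the copies of each product $l$ is offered, give each offered copy of product $k$ the demand $f_k(z)/m$. Consider (6) for three copies whose parent products are $i$, $j$ and $k$. As $m\to\infty$, uniformly in $z$, we have

$$1-\omega_i=\frac{-\partial_jf_i/f_i+o(1)}{m},\qquad P_k(S)-P_k(S+i)=\frac{-\partial_if_k+o(1)}{m^2},$$

and likewise with $i$ and $j$ interchanged. The right side of (6) is $(\partial_i\partial_jf_k+o(1))/m^3$. Hence the split model satisfies the assumptions of Lemma 5 for large $m$.

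Given $w\ge0$, assign $w_i/m$ to each copy of product $i$. A nested representation of $w$ gives a nested representation of this vector with the same durations. Thus $T$ for the unsplit model is the composition of a convex function with a linear map, so it is convex.

A convex function lies above any linear function with which it agrees on an open set. Since $T(P(S))\le1$, we obtain

$$\rho^C\cdot P(S)\le1\qquad\text{for every complete chain }C\text{ and every }S\subseteq N.\tag{7}$$

Both vectors depend continuously on $\epsilon$, so (7) also holds for the original model with $\epsilon=0$.

Applying (7) to the nested representation of $w$ gives $\rho^C\cdot w\le T(w)$, with equality for the chain found by depletion. Therefore $T(w)=\max_C\rho^C\cdot w$, which is convex and is at most one on $Q$. Conversely, if $T(w)\le1$, then we generate $w$ by following the depletion schedule and offering the empty set for the remaining time. This proves the structural statements.

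Given $w\ge0$, depletion uses $n$ evaluations of $P$ and either certifies that $w\in Q$ or returns a violated inequality $\rho^C\cdot w\le1$. The durations and $\rho^C$ solve triangular systems, so their encoding lengths are polynomial. A linear function can be maximized in polynomial time over a polyhedron that has a polynomial time separation routine and is defined by inequalities of polynomial encoding length (Grötschel et al. 1988, Theorem 6.4.9). This solves (2) and maximizes $r\cdot w$ over $Q$. In the latter case, every set with positive duration in the resulting schedule solves (3). □

Under Theorem 4, problem (1) has $2n$ variables and a separable objective, and the choice model enters only through $w\ge0$ and the convex constraint $T(w)\le1$. This extends Theorem 1 and Proposition 2 of Topaloglu (2013).

## 5 Threshold for the Mixed Logit Model

Let $v=(v_1,\dots,v_n)$ be a random vector of positive preference weights. In this section, it takes finitely many values, one for each segment. Let $\theta_i\ge0$ be the demand from customers loyal to product $i$. The model is

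$$P_i(S)=\theta_i+\mathbb E\Big\{\frac{v_i}{1+\sum_{j\in S}v_j}\Big\}\qquad\text{for }i\in S.\tag{8}$$

The input lists the segments, their probabilities and the remaining data as rational numbers.

We say that the *heterogeneity* is at most $K$ if, for every $i$ and $j$, the largest value of $v_i/v_j$ over the segments is at most $K$ times the smallest. This places no restriction on how much the segments differ in their overall tendency to buy.

The *loyal share* of product $i$ is $\theta_i/(\theta_i+\mathbb E\{v_i\})$. For a product with small weights, it is close to the fraction of the product's demand that is loyal when the product is offered alone. For large weights it is smaller than that fraction, so a lower bound on it is more demanding. Let

$$\tau(K)=\frac{\sqrt K-1}{\sqrt K+1}.$$

This is also the contraction coefficient of Birkhoff (1957) for a positive matrix whose largest cross ratio is $K$.

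**Theorem 6** *Fix $K\ge1$ and $\phi\in[0,1)$. Consider the instances of (8) with heterogeneity at most $K$ and all loyal shares at least $\phi$.*

*(a) If $\phi\ge\tau(K)^2$, then nested sets suffice, and (2) and (3) are solvable in polynomial time for any number of segments.*

*(b) If $\phi<\tau(K)^2$, then all conclusions of Theorem 1(b) hold already with two segments. With an unrestricted number of segments, (3) is strongly NP-hard and has no fully polynomial approximation scheme unless P = NP.*

**Proof of part (a).** Let $\xi_i=v_i/(1+\sum_lz_lv_l)$ and $f_i(z)=\theta_i+\mathbb E\{\xi_i\}$. Then

$$\partial_jf_i=-\mathbb E\{\xi_i\xi_j\}<0,\qquad\partial_i\partial_jf_k=2\,\mathbb E\{\xi_i\xi_j\xi_k\}.$$

Since $\xi_i\le v_i$, the bound on the loyal share gives $f_i\ge\mathbb E\{\xi_i\}/(1-\phi)$. Thus each term on the right side of (5) is at most half of the left side, provided that

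$$(1-\phi)\,\mathbb E\{\xi_i\xi_j\}\,\mathbb E\{\xi_i\xi_k\}\ \le\ \mathbb E\{\xi_i\}\,\mathbb E\{\xi_i\xi_j\xi_k\}\qquad\text{for all }i,j,k,z.\tag{9}$$

We prove (9) by the argument behind the Kantorovich inequality. Let $\tilde{\mathbb E}$ denote expectation after reweighting the segments in proportion to $\xi_i$. The variable $R=\sqrt{\xi_j/\xi_k}=\sqrt{v_j/v_k}$ lies in an interval $[\ell,\ell\sqrt K]$ with $\ell>0$, so $R+\ell^2\sqrt K/R\le\ell\,(1+\sqrt K)$. Multiplying by $\sqrt{\xi_j\xi_k}$ and taking expectations gives

$$\tilde{\mathbb E}\{\xi_j\}+\ell^2\sqrt K\;\tilde{\mathbb E}\{\xi_k\}\ \le\ \ell\,(1+\sqrt K)\;\tilde{\mathbb E}\{\sqrt{\xi_j\xi_k}\}.$$

We square both sides, then use the arithmetic-geometric mean inequality on the left and Jensen's inequality on the right, to get

$$4\sqrt K\;\tilde{\mathbb E}\{\xi_j\}\,\tilde{\mathbb E}\{\xi_k\}\ \le\ (1+\sqrt K)^2\;\tilde{\mathbb E}\{\xi_j\xi_k\}.$$

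Since $4\sqrt K/(1+\sqrt K)^2=1-\tau(K)^2\ge1-\phi$, this is (9), and Theorem 4 applies. □

For part (b), two kinds of products are enough. Let $X$ and $Y$ be positive random variables with finite moments of all orders, and let $\eta\ge0$. Define a divisible family with $d=2$, whose profiles are the positive rational multiples of the unit vectors $e_1$ and $e_2$, by

$$g_1(A)=\eta\,\mathbb E\{X\}+\mathbb E\Big\{\frac{X}{1+A_1X+A_2Y}\Big\},\qquad g_2(A)=\eta\,\mathbb E\{Y\}+\mathbb E\Big\{\frac{Y}{1+A_1X+A_2Y}\Big\}.$$

Its instances have the form (8). Every weight is a multiple of $X$ or $Y$, and every loyal share is $\eta/(1+\eta)$.

Give product $1$ the profile $\delta e_1$ and margin $1/\delta$, and give product $0$ the profile $\delta e_2$ and margin $r_0$. Let $h(t)$ be the profit from offering product $1$ and a fraction $t$ of product $0$.

**Lemma 7** *Suppose that*

$$(1+\eta)\,\mathbb E\{Y\}\,\mathbb E\{XY^2\}<\mathbb E\{XY\}\,\mathbb E\{Y^2\}.\tag{10}$$

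*For small rational $\delta>0$, there is $r_0>0$ such that $h''<0$ on $[0,1]$, $h'(\frac12)=0$ and $h(0)>r_0\,\delta\,(1+\eta)\,\mathbb E\{Y\}$. In particular, the family lacks the time sharing property.*

**Proof.** Write $h(t)=u(\delta t)+r_0\,\pi(\delta t)$, where $u(s)=g_1(\delta,s)$ and $\pi(s)=s\,g_2(\delta,s)$. As $\delta\to0$, uniformly for $s\in[0,\delta]$,

$$u'\to-\mathbb E\{XY\},\qquad u''\to2\,\mathbb E\{XY^2\},\qquad\pi'\to(1+\eta)\,\mathbb E\{Y\},\qquad\pi''\to-2\,\mathbb E\{Y^2\}.$$

Choose $r_0=-u'(\delta/2)/\pi'(\delta/2)$, so that $h'(\frac12)=0$. Then $h''/\delta^2$ converges uniformly to

$$2\,\mathbb E\{XY^2\}-\frac{2\,\mathbb E\{XY\}\,\mathbb E\{Y^2\}}{(1+\eta)\,\mathbb E\{Y\}},$$

which is negative by (10). Also, $h(0)\to(1+\eta)\,\mathbb E\{X\}>0$ while $r_0\delta\to0$, which gives the third statement.

Without product $1$, the profit is at most $r_0\,\delta\,(1+\eta)\,\mathbb E\{Y\}$. Hence $h(\frac12)$ exceeds the profit of every set, and (4) fails. □

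**Proof of part (b).** Since $\phi<\tau(K)^2$, we can choose rationals $\kappa\in(1,\sqrt K)$ and $\eta\ge\phi/(1-\phi)$ with

$$1+\eta<\frac{(\kappa+1)^2}{4\kappa}.\tag{11}$$

Let $(X,Y)=(\kappa,1)$ with probability $\kappa/(\kappa+1)$, and let $(X,Y)=(1,\kappa)$ otherwise. Then $XY=\kappa$, $\mathbb E\{Y\}=2\kappa/(\kappa+1)$ and $\mathbb E\{Y^2\}=\kappa$, so (10) is exactly (11). Every instance of this family has two segments, heterogeneity at most $\kappa^2<K$ and loyal shares at least $\phi$. Lemma 7 and Theorem 1(b) give the first statement. Appendix A.3 proves the second by perturbing this construction to encode a graph. □

Taking $\phi=0$ shows that, without loyal customers, any fixed amount of heterogeneity makes the problem strongly NP-hard. On the other hand, $\tau(K)^2\approx(K-1)^2/16$ for $K$ near one. The loyal share needed to restore tractability is therefore only of second order in the heterogeneity.

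## 6 Normally Distributed Utilities

In applications, the log weights in (8) are often jointly normal. The ratios $v_i/v_j$ are then unbounded, and their log variance takes the place of $K$.

**Theorem 8** *Fix $\sigma\ge0$ and $\phi\in[0,1)$. Consider the models (8) in which $(\log v_1,\dots,\log v_n)$ is multivariate normal, $\operatorname{Var}(\log v_i-\log v_j)\le\sigma^2$ for all $i,j$, and all loyal shares are at least $\phi$.*

*(a) If $\phi\ge1-e^{-\sigma^2/4}$, then $T$ is convex, $Q=\{w\ge0:T(w)\le1\}$, and nested sets suffice.*

*(b) Otherwise, these models include a divisible family, driven by one normal variable, for which all conclusions of Theorem 1(b) hold.*

**Proof.** All moments of $v$ are finite, so the derivative formulas in Section 5 remain valid. For part (a), it is enough to verify (9). Write the log weights as affine functions of a standard normal vector $Z$. Each $\log\xi_l$ is concave in $Z$, because the logarithm of a sum of exponentials is convex.

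For $s,t\in[0,1]$, let $\Psi(s,t)=\log\mathbb E\{\xi_i\,\xi_j^s\,\xi_k^t\}$. After reweighting the law of $Z$ by $\xi_i\,\xi_j^s\,\xi_k^t$, we have

$$\partial_s\partial_t\Psi=\operatorname{Cov}(\log\xi_j,\log\xi_k)\ \ge\ -\tfrac14\operatorname{Var}(\log\xi_j-\log\xi_k).$$

The difference on the right is $\log v_j-\log v_k$, which is affine in $Z$. Brascamp and Lieb (1976) show that reweighting a normal law by a log-concave function cannot increase the variance of an affine function. Hence $\partial_s\partial_t\Psi\ge-\sigma^2/4$. Integrating over the unit square gives

$$\Psi(1,1)+\Psi(0,0)-\Psi(1,0)-\Psi(0,1)\ge-\sigma^2/4,$$

which implies (9) because $1-\phi\le e^{-\sigma^2/4}$.

For part (b), let $Z$ be a standard normal variable and take $X=e^{\sigma Z/2}$, $Y=e^{-\sigma Z/2}$ and $\eta=\phi/(1-\phi)$. Then $XY=1$, $\mathbb E\{Y\}=e^{\sigma^2/8}$ and $\mathbb E\{Y^2\}=e^{\sigma^2/2}$. Condition (10) becomes $1+\eta<e^{\sigma^2/4}$, which is the assumption on $\phi$. Lemma 7 and Theorem 1(b) apply. □

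For $\sigma=1$, the threshold is about 22.1%, regardless of the number of random coefficients. The demands in this model are integrals, so we do not claim an exact polynomial time algorithm in part (a).

## 7 Conclusion and Discussion

Among divisible families, the offer problem is tractable only for the reason that it is tractable under the multinomial logit model, unless P = NP. Either fractions of products can always be imitated by time sharing, and threshold sets are optimal, or the problem is NP-hard. For finite logit mixtures with loyal customers, we located the boundary exactly. Nested offer sets and exact polynomial time solvability are guaranteed down to the same loyal share and are lost together below it.

These results have limits. The dichotomy fixes the number of totals and concerns exact optimization, so a family on its hard side may still admit good approximations. The thresholds are worst case statements, and individual instances below them can be easy. Problem (1) remains nonconcave after our reformulation. It would be interesting to know whether a similar dichotomy holds under a limit on the number of offered products, and whether a failure of time sharing always has a witness whose number of products is bounded in terms of $d$.

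## A Appendix: Omitted Proofs

### A.1 Proof of Lemma 2

Since (4) fails, there are an instance, a vector $r$ and a point $z$ with $r\cdot P(z)>\max_Sr\cdot P(S)$. Replace the negative components of $r$ by zero. This does not decrease the left side. It does not increase the right side either, because dropping products with zero margin never hurts by (A2). By continuity, we may then take $r$ to be positive and rational, and $z$ to be rational and in $(0,1)^n$.

We next reduce to one fractional product. For $j=1,\dots,n$ in turn, replace product $j$ by two products with profiles $z_ja_j$ and $(1-z_j)\,a_j$, both with margin $r_j$. No split decreases the optimal profit, and after all splits some set earns $r\cdot P(z)$. Thus some split strictly increases the optimal profit. Take the instance just before that split, and label the product to be split as $0$. In this instance,

$$\max_{S,\ t\in[0,1]}h_S(t)>\max_{S,\ t\in\{0,1\}}h_S(t).$$

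The inequality persists under small changes in the margins.

As a function of $r$, the left side is the support function of a compact set of demand vectors. It is convex, so it is differentiable almost everywhere, and at a point of differentiability the maximizing demand vector is unique. This vector determines $S$ through its support. It then determines $t$, because the demand for product $0$ has a positive derivative in $t>0$ by (A2) and (A3). After a small change in $r$, there is therefore a unique maximizer, whose set we call $S^*$. By compactness, for all nearby margins every maximizer has $S=S^*$ and $t\in(0,1)$.

Now vary only $r_0$. Write $h_{S^*}(t)=u(t)+r_0\,\pi(t)$, where $\pi$ is the demand for product $0$. Both functions are twice continuously differentiable on $(0,1)$, and $\pi'>0$. Let $\psi=-u'/\pi'$. At a stationary point of $h_{S^*}$, we have $\psi(t)=r_0$ and $h_{S^*}''(t)=-\pi'(t)\,\psi'(t)$. By Sard's theorem, the critical values of the continuously differentiable function $\psi$ have measure zero. Hence, for almost every $r_0$, the second derivative is nonzero at every stationary point. The maximizer is also unique for almost every $r_0$, since the optimal value is convex in $r_0$ and each maximizer $t$ supplies the subgradient $\pi(t)$.

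Choose a nearby $r_0$ with both properties. The unique maximizer $(S^*,t^*)$ then has $h_{S^*}''(t^*)<0$, and a small interval $J$ centered at $t^*$ satisfies the two inequalities in the lemma. Both are strict inequalities over compact sets, so they continue to hold for nearby positive rational margins. □

### A.2 Proof of Lemma 5

We first note that $\rho^C\ge0$. Its component for the product in $S_1$ is positive. If $S_k=S_{k-1}+i$ with $k\ge2$, then

$$\rho^C_i\,P_i(S_k)=\sum_{l\in S_{k-1}}\rho^C_l\,[P_l(S_{k-1})-P_l(S_k)],$$

which is nonnegative by induction.

Consider complete chains $C$ and $C'$ that differ in one set, so that $C$ contains $S+i$ and $C'$ contains $S+j$. We claim that $\rho^C\cdot P(S+j)\le1$. Componentwise, we have

$$P(S+i+j)-P(S)\ \ge\ \omega_i\,[P(S+i)-P(S)]+\omega_j\,[P(S+j)-P(S)].$$

For components in $S$ this is a rearrangement of (6), and for all other components it is an equality. Take the inner product with $\rho^C$. If $S\neq\varnothing$, then $S$, $S+i$ and $S+i+j$ belong to $C$, and we get $0\ge\omega_j\,[\rho^C\cdot P(S+j)-1]$. If $S=\varnothing$, then we get $1\ge\omega_i+\omega_j\,\rho^C\cdot P(\{j\})$, and we use $\omega_i+\omega_j\ge1$. The claim follows in both cases.

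By the claim and its symmetric version, $T(w)=\max\{\rho^C\cdot w,\ \rho^{C'}\cdot w\}$ on the union of the cones of $C$ and $C'$.

Now take a segment in the open orthant that avoids all faces of the cones with dimension at most $n-2$. At each point of the segment, at most one of the durations $y_k$ is zero, and $y_n>0$. If none is zero, then $T$ is linear near that point. If one is zero, then uniqueness of the representation shows that exactly two cones contain the point, and their chains differ in one set. As the cones are closed, these two cover a neighborhood of the point, on which $T$ is a maximum of two linear functions.

Thus $T$ is locally convex, and hence convex, along the segment. Almost every pair of endpoints gives such a segment, so $T$ is convex on $\mathbb R^n_+$ by continuity. □

### A.3 Strong NP-Hardness in Theorem 6

We reduce from the minimum bisection problem, which is NP-hard (Garey, Johnson and Stockmeyer 1976). Given a graph with an even number $m$ of vertices and a nonempty edge set $E$, this problem asks for a set $I$ of $m/2$ vertices that minimizes the number $\operatorname{cut}(I)$ of edges leaving $I$.

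Fix the two segment instance given by Lemma 7 and (11). Its data, including $r_0$, are rational and do not depend on the graph. There are constants $0<\mu\le\bar\mu$ with $-\bar\mu\le h''\le-\mu$ on $[0,1]$. Fix a rational $\zeta\in(0,1)$ small enough that

$$\bar\mu\,\zeta^2\le\frac\mu2\qquad\text{and}\qquad\kappa^2\Big(\frac{1+\zeta}{1-\zeta}\Big)^2\le K.$$

Keep product $1$, and replace product $0$ by $m$ equal pieces, one for each vertex. Divide each segment into $2|E|$ equally likely subsegments, one for each ordered pair $(i,j)$ of adjacent vertices. In subsegment $(i,j)$, multiply the weight of piece $i$ by $1+\zeta$ and the weight of piece $j$ by $1-\zeta$. The mean weights and loyal shares do not change, and the heterogeneity is at most $K$.

By Lemma 7, every set without product $1$ earns less than product $1$ alone. Suppose that we offer product $1$ and a set $I$ of $k$ pieces. For an edge that is not cut, both of its subsegments see the fraction $k/m$ of product $0$. For a cut edge, they see the fractions $(k\pm\zeta)/m$. The loyal part of $h$ is affine, so the profit is exactly

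$$h\Big(\frac km\Big)-\frac{\operatorname{cut}(I)}{|E|}\,\Delta_k,\qquad\text{where}\quad\Delta_k=h\Big(\frac km\Big)-\frac12\Big[h\Big(\frac{k+\zeta}m\Big)+h\Big(\frac{k-\zeta}m\Big)\Big].$$

The term with $\Delta_k$ is absent when $k\in\{0,m\}$. Otherwise, $\mu\zeta^2/(2m^2)\le\Delta_k\le\bar\mu\zeta^2/(2m^2)$.

If $k=m/2$, then the profit is at least $h(\frac12)-\mu/(4m^2)$. If $k\ne m/2$, then it is at most $h(\frac12)-\mu/(2m^2)$, because $h'(\frac12)=0$. Since $\Delta_{m/2}>0$, the optimal sets correspond exactly to the minimum bisections.

All numerators and denominators in the instance are bounded by a polynomial in $m$, so the problem is strongly NP-hard. Furthermore, the optimal profit is at most the constant $h(\frac12)$, while every suboptimal set loses $\Omega(1/(m^2|E|))$. A fully polynomial approximation scheme would therefore find a minimum bisection in polynomial time. □
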